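# Post-Lasso Inference after the Last Relevant Variable

Claude

*Autonomous unpublished manuscript*

## Abstract

Stopping rules based on the covariance test rely on exponential limits for the statistics that follow the last relevant variable on the Lasso path. We ask what these limits become when the signals are strong but noise variables have nevertheless entered first. For Gaussian design we answer the question up to the Donoho–Tanner boundary. The familiar limits $\mathrm{Exp}(1/k)$ hold above the sample size threshold for support recovery, and a one-parameter family of laws appears at the threshold. Below it there is a second parameter-free law: the $k$th subsequent knot is an entry with probability $1/2$, and its statistic is then a product of independent $\chi^2_2$ and $\mathrm{Beta}(1,k)$ variables. The first null statistic has tail $e^{-t/2}/t$ instead of $e^{-t}$, so the test is anti-conservative at small levels. We also give a closed-form modified statistic that has the $\mathrm{Exp}(1/k)$ limits in all three regimes and does not require the noise variance.

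## 1 Introduction

Suppose that $n$ observations follow
$$y=X\beta^*+\epsilon,\qquad \epsilon\sim N(0,\sigma^2I),$$
where $X$ has $p$ columns. The $s$ variables in the support $S$ of $\beta^*$ are called relevant, and the others are called noise variables. The Lasso (Tibshirani, 1996) is
$$\hat\beta(\lambda)=\arg\min_\beta\ \tfrac12\|y-X\beta\|^2+\lambda\|\beta\|_1. \tag{1}$$
Its path is linear between knots $\lambda_1>\lambda_2>\cdots$, at each of which a variable enters or leaves the active set (Efron et al., 2004). Write $A_k$ for the active set just above $\lambda_k$.

To test $S\subset A_k$ when a variable enters at $\lambda_k$, Lockhart et al. (2014) introduced the covariance statistic
$$T_k=\big\{\langle y,X\hat\beta(\lambda_{k+1})\rangle-\langle y,X_{A_k}\tilde\beta_{A_k}(\lambda_{k+1})\rangle\big\}/\sigma^2, \tag{2}$$
where $\tilde\beta_{A_k}$ is the Lasso restricted to $A_k$. We set $T_k=0$ at a deletion. For orthogonal design and strong signals, they showed that $T_{s+1},T_{s+2},\ldots$ converge to independent $\mathrm{Exp}(1),\mathrm{Exp}(1/2),\ldots$ variables, the argument being the mean. For other designs they bounded the tail of the first null statistic by $e^{-t}+o(1)$. That bound assumes correlation restrictions and a fixed active set that is reached with probability tending to one. G'Sell et al. (2016) used the harmonic sequence of means to construct the Q statistics
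$$q_k=\exp\Big(-\sum_{j\ge k}T_j\Big)$$
and the TailStop rule.

Jeng, Peng & Lu (2018) pointed out that relevant and noise variables are often interleaved, so that the position $m_1$ of the last relevant variable exceeds $s$. Their selection procedure, QVS, is analyzed under orthogonal design and the assumption that the harmonic law continues along the noise variables. In particular, they assume
$$T_{m_1+k}\sim\mathrm{Exp}\{1/(m_1-s+k)\},\qquad k\ge1. \tag{3}$$
They name two causes of interleaving. One is weak signals. The other is a large number of relevant variables, which forces noise variables into the model however strong the signals are (Wainwright, 2009; Su et al., 2017; Su, 2018). The second cause cannot occur under orthogonal design.

In this paper we ask: **what is the law of the covariance statistics after $m_1$ when the interleaving has this second cause?** Formula (3) suggests that they vanish as more noise variables precede $m_1$. We show that they have a nondegenerate limit, which does not depend on the number of these variables once it diverges, and whose tail is heavier than that of $\mathrm{Exp}(1)$.

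Later work on path inference has mostly replaced (2) by exact conditional tests (Fithian et al., 2015; Tibshirani et al., 2016; Azaïs & De Castro, 2022). These results do not give the law of (2) in the present setting. The closest work in technique is Ota (2026), who proves a Poisson limit for the small active Lasso coefficients at a fixed penalty with $p\asymp n$, and applies it to selective confidence intervals. We need a limit of that kind at a random place on the path, jointly for active and inactive variables, and also for $p\gg n$. We obtain it from an exact finite-sample density. Our initial reduction combines the primal–dual construction of Wainwright (2009) with the minimal-norm certificate used by Duval & Peyré (2017).

## 2 Method and Theory

Since variables can leave the path, we define $m_1$ as the first knot just below which every relevant variable is active with its true sign. Let $K$ be the number of noise variables active there. Let $\Delta_k$ indicate that knot $m_1+k$ is an entry.

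Write $\phi$, $\Phi$ and $\bar\Phi$ for the standard normal density, distribution function and tail. Let $F(x)=E\{(|Z|-x)^+\}^2$ for $Z\sim N(0,1)$. Put
$$N=p-s,\qquad d=n-s,\qquad \nu_n=2N\bar\Phi\big(\sqrt{d/s}\big).$$
The quantity $\nu_n$ measures how many noise variables violate the irrepresentable condition. We assume the following as $n\to\infty$.

**(C1)** The entries of $X$ are independent $N(0,1)$ and independent of $\epsilon$. Also $s\to\infty$, $p\ge n$ and $\log p=o(\sqrt n)$.

**(C2)** For a fixed $\gamma\in(0,1/4)$, $\ \min_{x\ge0}\{s(1+x^2)+NF(x)\}\le(1-4\gamma)n$.

**(C3)** $\min_{j\in S}|\beta_j^*|\gg\sigma(1+\nu_n)\sqrt{(\log p)^3/n}$.

Condition (C2) keeps $(n,p,s)$ strictly on the recovery side of the Donoho–Tanner boundary. Such a condition is needed for $m_1$ to exist. A Lasso solution with all true signs certifies that $\beta^*$ solves noiseless basis pursuit, and in proportional dimensions this fails with high probability beyond the boundary (Amelunxen et al., 2014).

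Our first result gives the limit of the statistics after $m_1$.

**Theorem 1.** *Assume (C1)–(C3) and $\nu_n\to\nu\in[0,\infty]$. Then $m_1$ exists with probability tending to one, and $(\Delta_k,T_{m_1+k})_{k\ge1}$ converges in finite-dimensional distributions as follows.*

*(a) If $\nu=0$, then $P(K=0)\to1$. In the limit every $\Delta_k$ equals 1, and the $T_{m_1+k}$ are independent $\mathrm{Exp}(1/k)$.*

*(b) If $0<\nu<\infty$, then $K$ converges to $\mathrm{Poisson}(\nu)$. Let $(x_k,\eta_k)$, with $x_1<x_2<\cdots$, be a Poisson process on $(0,\infty)\times\mathbb R$ with intensity $\nu|\eta|e^{x\eta}\phi(\eta)$. In the limit,*
$$\Delta_k=1(\eta_k>0),\qquad T_{m_1+k}=\Delta_k\,\eta_k^2\,(1-x_k/x_{k+1}).$$

*(c) If $\nu=\infty$, then $K\to\infty$ in probability. In the limit,*
$$T_{m_1+k}=\Delta_kY_kB_k,$$
*where $\Delta_k\sim\mathrm{Bernoulli}(1/2)$, $Y_k\sim\chi^2_2$ and $B_k\sim\mathrm{Beta}(1,k)$ are all independent.*

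The proof is in Section 5.1. As an example, take $s=p^{1-\vartheta}$ with $0<\vartheta<1$, and $n=2cs\log p$. Then $\nu_n=p^{1-c+o(1)}$. Case (a) covers $c>1$, case (c) covers $\vartheta<c<1$, and case (b) lies in the window around Wainwright's threshold $c=1$. Coefficients of order $\sigma$ satisfy (C3) when $c>(1+\vartheta)/2$, so all three laws occur with bounded coefficients. Linear sparsity, $s\asymp n\asymp p$, belongs to case (c). There (C3) is a low-noise assumption.

Let $T^\dagger$ be the covariance statistic at the first entry after $m_1$. The null hypothesis holds at this knot with probability tending to one.

**Corollary 1.** *Under the conditions of Theorem 1, for $t>0$,*
$$\lim_{n\to\infty}P(T^\dagger>t)\ \begin{cases}=e^{-t},&\nu=0,\\ \ge c_\nu e^{-2t/3},&0<\nu<\infty,\\ =e^{t/2}\int_1^\infty e^{-tx}x^{-2}\,dx,&\nu=\infty,\end{cases} \tag{4}$$
*where $c_\nu>0$. The last expression is asymptotic to $e^{-t/2}/t$ as $t\to\infty$. Hence the $\mathrm{Exp}(1)$ calibration is asymptotically valid at every level if and only if $\nu=0$.*

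Theorem 1 also affects the Q statistics. On a path of length $m$, model (3) places $q_{m_1+1}$ near $(m_1-s)/(m-s)$, the fraction of the noise variables on the path that have already entered. In case (c), the Q statistic tends to zero whatever this fraction is.

**Corollary 2.** *If (C1)–(C3) hold and $\nu_n\to\infty$, then $q_{m_1+k}\to0$ in probability for every fixed $k\ge1$.*

Both corollaries are proved in Section 5.2. Under linear sparsity, $m_1/n$ is bounded away from zero. The TailStop inequality $q_j\le\alpha j/m$, with $m=n-1$, therefore holds at $j=m_1+k$ with probability tending to one, for every fixed $k$ and every level $\alpha$.

We next construct a statistic whose limit is the same in all regimes. Let $R(\lambda)=y-X\hat\beta(\lambda)$, and let $\dot R_k$ be its constant derivative on $(\lambda_{k+1},\lambda_k)$. With the columns scaled as in (C1), define
$$\theta_k(\lambda)=\Big\{\frac1{\|\dot R_k\|^2}-\frac{\lambda^2}{\|R(\lambda)\|^2}\Big\}^{1/2},\qquad \Psi(x)=e^{x^2/2}\{2\Phi(x)-1\}.$$
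At both entries and deletions, put
$$T_k^*=\log\frac{\Psi\{\theta_k(\lambda_{k+1})\}}{\Psi\{\theta_k(\lambda_k)\}}. \tag{5}$$
This statistic uses one segment of the path and involves none of $\sigma$, $s$ and $\nu_n$.

**Theorem 2.** *Assume (C1)–(C3), with no condition on the convergence of $\nu_n$. Then $T^*_{m_1}\to\infty$ in probability, and $(T^*_{m_1+k})_{k\ge1}$ converges in finite-dimensional distributions to independent $\mathrm{Exp}(1/k)$ variables.*

The proof is in Section 5.3. The harmonic sequence starts afresh at $m_1$, regardless of how many noise variables came earlier.

## 3 Numerical Evaluation

Table 1 evaluates the last line of (4). The entries are values of the limiting formula and do not come from simulation.

**Table 1.** The covariance test at the first entry after $m_1$, when $\nu=\infty$.

| Nominal level | 0.05 | 0.01 | 0.001 | 0.0001 |
|---|---|---|---|---|
| Critical value from $\mathrm{Exp}(1)$ | 3.0 | 4.6 | 6.9 | 9.2 |
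| Limiting rejection probability | 0.048 | 0.016 | 0.0036 | 0.0009 |
| Correct critical value | 2.9 | 5.3 | 9.0 | 13.0 |

The two tails cross near the 5% point, so a check of the size at that level alone would miss the change of law. As the nominal level $\alpha$ tends to zero, the limiting size is asymptotic to $\sqrt\alpha/\log(1/\alpha)$.

## 4 Conclusion and Discussion

The exponential limit is an extreme value effect. When no noise variable is active at $m_1$, the next one to enter has an extreme correlation with the error. When many are active, many others are already close to entering or leaving, and an ordinary correlation suffices. A variable crosses the boundary at a rate proportional to that correlation. This size bias turns a normal variable into a Rayleigh variable, which explains the factor $\chi^2_2$.

Our results concern independent Gaussian predictors, signals satisfying (C3), and a fixed number of knots after $m_1$. They do not contradict the orthogonal-design theory of Jeng, Peng & Lu (2018), but they show that (3) does not extend to Gaussian design. A guarantee for QVS or TailStop based on (5) would require control of the whole remaining path, which we have not established.

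## 5 Appendix

Throughout, $C$ denotes constants depending only on $\gamma$, and $\Gamma_1<\Gamma_2<\cdots$ is a unit Poisson process. The ratios $\Gamma_k/\Gamma_{k+1}$ are independent $\mathrm{Beta}(k,1)$, so their negative logarithms are independent $\mathrm{Exp}(1/k)$. The Lasso solution is almost surely unique (Tibshirani, 2013). The Wishart facts used below are in Muirhead (1982, Section 3.2). Conditions (C1) and (C2) give $d\ge4\gamma n$ and $N\ge\max(d,4\gamma p)$.

### 5.1 Proof of Theorem 1

We first eliminate the relevant variables, assuming that their signs are correct. We then find the limit of the reduced path, and verify the signs last.

#### 5.1.1 Reduction

Let
$$v=\mathrm{sign}(\beta_S^*),\qquad \Omega=(X_S^TX_S)^{-1},\qquad a=(v^T\Omega v)^{-1/2}.$$
Then $U_0=aX_S\Omega v$ is a unit vector. Let the columns of $U$ be an orthonormal basis of $\mathrm{col}(X_S)^\perp$. Given $X_S$, the arrays
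$$\xi=X_{S^c}^TU_0\in\mathbb R^N,\qquad G=X_{S^c}^TU\in\mathbb R^{N\times d},\qquad e=U^T\epsilon/\sigma\in\mathbb R^d$$
have independent standard normal entries.

Put $\nu_a=2N\bar\Phi(a)$. Since $sa^2\sim\chi^2_{d+1}$, we have $a^2=(d/s)\{1+O_p(n^{-1/2})\}$. Along sequences with $d/s\le3\log p$, this gives $\nu_a/\nu_n\to1$ in probability. Along the others, both quantities tend to zero. By conditioning and passing to subsequences, we may treat $a$ as deterministic in Sections 5.1.2–5.1.4, with $sa^2/d\to1$ and $\nu_a\to\nu$.

For $t\ge0$, consider the reduced problem
$$\xi+Gw\in a\,\partial\|b\|_1,\qquad w=te-G^Tb. \tag{6}$$
Here $w$ is the projection of $te$ onto $\{w:\|\xi+Gw\|_\infty\le a\}$. Almost surely, the constraints binding at any point have independent normals. Thus $b(t)$ is unique and piecewise linear whenever this polytope is nonempty.

For $\lambda=a\sigma/t$, define
$$\hat\beta_{S^c}=\lambda b/a,\qquad \hat\beta_S=\beta_S^*+\Omega X_S^T(\epsilon-X_{S^c}\hat\beta_{S^c})-\lambda\Omega v. \tag{7}$$
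The residual of this vector is
$$R=(\lambda/a)(U_0+Uw). \tag{8}$$
It satisfies $X_S^TR=\lambda v$ and $X_{S^c}^TR\in\lambda\,\partial\|b\|_1$. Hence (7) solves (1) if $\mathrm{sign}(\hat\beta_S)=v$. Conversely, a Lasso solution with these signs must equal (7). The same holds after removing any noise columns.

Suppose that both fits in (2) have signs $v$ on $S$, and let $b,\tilde b$ be their reduced solutions. Their residuals differ by a vector orthogonal to $X_S$, so (2) becomes
$$T=e^TG^T(b-\tilde b)/t. \tag{9}$$

#### 5.1.2 Local form of the path

We may multiply each row of $(\xi,G)$ by a sign. Define the slack $c=a\mathbf 1-\xi-Gw$. Then (6) holds if $b\ge0$, $0\le c\le2a\mathbf 1$ and $b_ic_i=0$ for all $i$.

Choose scales $\rho,D>0$ and a reference set $A$, possibly empty, with $W=G_AG_A^T$ invertible. Let $\Pi$ project onto the null space of $G_A$, and put $b^0=W^{-1}(\xi_A-a\mathbf 1)$. Define
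$$\tau=\rho\sqrt D\,t,\qquad z_A=\rho(c_A-Db_A),\qquad z_{A^c}=\rho(Db_{A^c}-c_{A^c}).$$
Solve $c=a\mathbf 1-\xi-tGe+GG^Tb$ for $(b_A,c_{A^c})$ in terms of $(c_A,b_{A^c})$. Together with nonnegativity and complementarity, this gives the equivalent system
$$z=\tau\eta-u-(M-I)z^+, \tag{10}$$
where
$$u=\rho\begin{pmatrix}Db^0\\ a\mathbf 1-\xi_{A^c}+G_{A^c}G_A^Tb^0\end{pmatrix},\qquad \eta=\begin{pmatrix}-\sqrt D\,W^{-1}G_Ae\\ G_{A^c}\Pi e/\sqrt D\end{pmatrix},$$
$$M=\begin{pmatrix}DW^{-1}&-W^{-1}G_AG_{A^c}^T\\ G_{A^c}G_A^TW^{-1}&G_{A^c}\Pi G_{A^c}^T/D\end{pmatrix}.$$
Removing noise variables outside $A$ gives a principal subsystem of (10). Write $\tilde z$ for its solution, with $\tilde z_i^+=0$ at the removed indices. The same substitution turns (9) into
$$\tau T=\sum_{i\notin A}\eta_i(z_i^+-\tilde z_i^+)-\sum_{i\in A}\eta_i(z_i^+-\tilde z_i^+). \tag{11}$$

**Lemma 1.** *Suppose that the following hold.*

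*(L1) For each $H$, the points $(u_i,\eta_i,1(i\in A))$ with $u_i\le H$ converge in distribution to a finite Poisson process. Under its intensity, $\eta\ne0$ and $u/\eta$ has no atoms.*

*(L2) For each $L$, $\ \lim_{H\to\infty}\limsup_nP(\exists i:u_i>H,\ 4L|\eta_i|>u_i)=0$.*

*(L3) $\max_{i,j}|M_{ij}-\delta_{ij}|/(1+|u_i|+|u_j|)=o_p(1)$.*

*Fix $L$ and let $J=\{i:u_i\le H\}$. Outside an event whose upper limiting probability vanishes as $H\to\infty$, (10) has a continuous piecewise linear solution on $|\tau|\le L$ such that, uniformly,*
$$z_i=\tau\eta_i-u_i+o_p(1),\quad z_i'=\eta_i+o_p(1)\qquad(i\in J),$$
$$-\tfrac32u_i\le z_i\le-\tfrac12u_i\qquad(i\notin J).$$
*The same holds simultaneously for all principal subsystems.*

*Proof.* By (L1), $|J|$ and $\max_{i\in J}(|u_i|+|\eta_i|)$ are $O_p(1)$. By (L3), $\|M_{JJ}-I\|=o_p(1)$. The system restricted to $J$ is therefore a contraction, and its solution is continuous and piecewise linear with the stated expansion. Differentiating on each piece gives the expansion of $z_i'$.

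For $i\notin J$, define $z_i=\tau\eta_i-u_i-M_{iJ}z_J^+$. The last term is $o_p(1)(1+u_i)$ uniformly. Outside the event in (L2), $|\tau\eta_i|\le u_i/4$. This proves the bounds. In particular $z_i^+=0$, so the whole of (10) holds. The argument is unchanged for subsystems. $\square$

Each application will also have $a\rho\to\infty$, $u_A>0$, and $u_i\le a\rho$ for $i\notin A$. The lemma then gives $c\le2a\mathbf 1$, so its solution solves (6). The knots in the window are the zeros $u_i/\eta_i+o_p(1)$ with $i\in J$. A knot with $i\notin A$ is an entry exactly when $\eta_i>0$. A knot with $i\in A$ and $\tau>0$ is a deletion.

Suppose that $i$ enters at $\tau_k$. At $\tau_{k+1}$, solve the subsystem on the union of $A$ and the variables active just before $\tau_k$. A member $j$ of $A$ that was deleted earlier has $\tilde z_j>0$, and thus $\tilde b_j=0$. So this is the restricted fit required in (2). By Lemma 1, the terms of (11) other than that of $i$ sum to $o_p(1)$. Therefore
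$$\text{the right side of (11)}=\eta_i^2(\tau_{k+1}-\tau_k)+o_p(1). \tag{12}$$

#### 5.1.3 Cases (a) and (b)

Take $A=\emptyset$ and $D=\|e\|^2$. Before signs are changed, $\eta=Ge/\|e\|$ is standard normal and independent of $\xi$. Since $M=GG^T/\|e\|^2$, a union bound gives $\max_{i,j}|M_{ij}-\delta_{ij}|=O_p(\sqrt{\log p/d})$. This proves (L3) for every choice of signs.

*Case (b).* Choose signs so that $\xi\ge0$, and take $\rho=a$, which tends to infinity. The independent points $u_i=a(a-\xi_i)\le a\rho$ have total intensity
$$\{2N\phi(a)/a\}\exp\{u-u^2/(2a^2)\}.$$
This converges to $\nu e^u$ and is eventually at most $2\nu e^u$. The marks $\eta_i$ are independent standard normal variables, so (L1) and (L2) hold.

The number of negative $u_i$ converges to $\mathrm{Poisson}(\nu)$. These are the variables active before the first positive knot. The substitution $u=x\eta$ gives the intensity in Theorem 1(b), and (12) gives the statistics.

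*Case (a).* Define $\ell$ by $2N\bar\Phi(\ell)=1$. Since $\nu_a\to0$, we have $a^2-\ell^2\to\infty$. Put
$$\mu=\ell/a,\qquad \mu'=\sqrt{1-\mu^2},\qquad \rho=\ell\mu,\qquad \tau_0=\ell\mu'.$$
Then $a\rho=\ell^2$ and $\tau_0^{-2}=\ell^{-2}+(a^2-\ell^2)^{-1}\to0$.

The vectors $Z=\mu\xi+\mu'\eta$ and $Z'=\mu\eta-\mu'\xi$ are independent and standard normal. Choose signs so that $Z\ge0$. With $x=\tau_0(\tau-\tau_0)$,
$$\tau\eta-u=x\bar\eta-\bar u,\qquad \bar u_i=\ell(\ell-Z_i),\qquad \bar\eta_i=\frac{\eta_i}{\tau_0}=\frac{Z_i}{\ell}+\frac{\mu Z_i'}{\tau_0}.$$
As above, the $\bar u_i\le a\rho$ converge to a Poisson process with intensity $e^u$, and now their marks converge to 1. Also $|\bar\eta_i|\le1+|Z_i'|$ when $\bar u_i>0$. Thus Lemma 1 and (12) apply with $(x,\bar u,\bar\eta)$ in place of $(\tau,u,\eta)$.

The vector $b=0$ solves (6) at both $\tau=0$ and $x=-L$ with probability tending to one, as $n\to\infty$ and then $L\to\infty$. By convexity there is then no knot between these points. The first knots consequently converge to $x_k=\log\Gamma_k$. Since $\tau/\tau_0\to1$, their statistics converge to $\log(\Gamma_{k+1}/\Gamma_k)$.

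#### 5.1.4 Case (c)

Here $\gamma\le a^2\le2\log p$ for large $n$.

**Step 1: bounds on the solution.** We use Gordon's comparison inequality in the following form (Thrampoulidis et al., 2015). For compact index sets, a continuous function $f$, and independent standard normal arrays $G,g,g'$,
$$P\Big(\min_b\max_w\{b^TGw+f(b,w)\}<x\Big)\le2P\Big(\min_b\max_w\{\|b\|g^Tw+\|w\|g'^Tb+f(b,w)\}\le x\Big).$$

Let $a_0$ be the minimizer in (C2), and put $\pi_1=sa_0^2/d$ and $\pi_2=NF(a_0)/d$. Then $\pi_1+\pi_2\le1-4\gamma$. Define $\kappa>0$ by $(1+\kappa^2)^{-1}=\pi_1+3\gamma$. For large $n$,
$$\kappa\le C,\qquad \frac{\kappa^2}{1+\kappa^2}\ge\pi_2+\gamma,\qquad \frac{(1-\gamma)a}{\sqrt{1+\kappa^2}}\ge a_0.$$

Apply the comparison, given $\xi$, with $\|b\|=1$, $\|w\|=\kappa$ and $f=(1-\gamma)a\|b\|_1-\xi^Tb$. By Gaussian concentration, the auxiliary value is at least
$$\kappa\|g\|-\big\|\{|\kappa g'-\xi|-(1-\gamma)a\}^+\big\|\ \ge\ \kappa\sqrt d-\sqrt{(1+\kappa^2)\pi_2d}-O_p(1)\ \ge\ \tfrac\gamma2\sqrt d-O_p(1).$$
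Hence, with probability tending to one, every $b$ satisfies
$$\xi^Tb\le\kappa\|G^Tb\|+(1-\gamma)a\|b\|_1-\tfrac\gamma3\sqrt d\,\|b\|.$$

The function $\frac12\|te-G^Tb\|^2-\xi^Tb+a\|b\|_1$ is then coercive, so (6) has a solution. Multiplying (6) by $b$ gives
$$\xi^Tb+te^TG^Tb-\|G^Tb\|^2=a\|b\|_1, \tag{13}$$
and therefore
$$\|G^Tb\|^2+\gamma a\|b\|_1+\tfrac\gamma3\sqrt d\,\|b\|\le(\kappa+t\|e\|)\|G^Tb\|. \tag{14}$$
Both relations also hold for restricted fits.

At $t=0$, put $r=\|w\|$. Inequality (14) gives $r\le C$, $a\|b\|_1\le C$ and $\|b\|\le Cr/\sqrt d$. By (13), $r^2\le\|(|\xi|-a)^+\|\,\|b\|$. The function $e^{x^2/2}F(x)$ is decreasing and $a_0^2\le(1-2\gamma)a^2$, so $NF(a)\le de^{-\gamma a^2}$. Consequently $r\le Ce^{-\gamma a^2/2}+O_p(d^{-1/2})$. In particular, $ar\le C$ with probability tending to one.

**Step 2: the exact law at $t=0$.** Take $A$ to be the support of $b(0)$, and choose signs so that $\xi+Gw(0)\ge0$. Write $K=|A|$; Section 5.1.5 identifies it with the $K$ of the theorem. In Steps 2–4, $b\in(0,\infty)^K$ lists the nonzero coordinates, and $\omega=r^2/\|b\|^2$. If $K=0$, let $\omega$ be an independent $\chi^2_{d+2}$ variable. This event has probability at most $e^{-\nu_a}\to0$.

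Regard $r^2=\omega\|b\|^2$ as a function of $(\omega,b)$, and set
$$\alpha=\frac a{\sqrt{1+r^2}},\qquad p_0=2\Phi(\alpha)-1,\qquad \psi=\frac{2\phi(\alpha)}{p_0\sqrt{1+r^2}}.$$
On the event that (6) is solvable, we claim that $(K,\omega,b)$ has density $j_k(\omega,b)/k!$, where
$$j_k=f_{d+2}(\omega)\,(N)_k(d)_k\,p_0^N\psi^k\sqrt{1+r^2}\,\exp\Big\{-a\omega\|b\|_1-\tfrac12\alpha^2\omega\|b\|_1^2-\tfrac12\omega r^2\Big\}. \tag{15}$$
Here $f_{d+2}$ is the $\chi^2_{d+2}$ density and $(N)_k$ is a falling factorial.

To prove this, fix one of the $2^k\binom Nk$ signed supports. The active equations are $\xi_A=a\mathbf 1+Wb$, with Jacobian $\det W$. Each inactive row independently satisfies its constraint with probability $p_0$. Multiplying the $\mathrm{Wishart}_k(d)$ density by $\det W$ gives $(d)_k$ times the $\mathrm{Wishart}_k(d+2)$ density. Under the latter law, in an orthonormal basis beginning with $\hat b=b/\|b\|$,
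$$W=\begin{pmatrix}\omega&\sqrt\omega\,\zeta^T\\ \sqrt\omega\,\zeta&\zeta\zeta^T+W'\end{pmatrix}. \tag{16}$$
The components $\omega\sim\chi^2_{d+2}$, $\zeta\sim N(0,I)$ on $b^\perp$, and $W'\sim\mathrm{Wishart}_{k-1}(d+1)$ are independent.

Thus $Wb=\omega b+r\zeta$. Averaging the normal density of $\xi_A$ over $\zeta$ gives
$$(2\pi)^{-k/2}(1+r^2)^{-(k-1)/2}\exp\Big\{-\tfrac12\big(a\|\hat b\|_1+\omega\|b\|\big)^2-\tfrac12\alpha^2\big(k-\|\hat b\|_1^2\big)\Big\}.$$
Expanding the square and using $a^2-\alpha^2=\alpha^2r^2$ yields (15).

The calculation also gives the conditional law of (16) given $(K,\omega,b)$. The matrix $W'$ remains Wishart and independent of $\zeta$. The vector $\zeta$ is normal, with covariance at most $I$ and mean of norm at most $ar\sqrt K$.

Now change variables in (15) from $b$ to $\bar b=\sqrt\omega\,b$. Given $(K,\bar b)$, the density of $\omega$ is proportional to
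$$f_{d-K+2}(\omega)\exp\{-a\sqrt\omega\,\|\bar b\|_1-\omega\|\bar b\|^2/2\}.$$
The exponential factor is nonincreasing, so $\omega$ is stochastically at most $\chi^2_{d-K+2}$. Thus $\omega\le d-K+O_p(\sqrt d)$, whereas Step 1 gives $\omega\ge d/C$. For a large fixed $C$, the set
$$\mathcal G_C=\{ar\le C,\ \ a\|b\|_1\le C,\ \ d/C\le\omega\le2d,\ \ d-K\ge d/C\}$$
therefore has probability tending to one. It is closed under deleting coordinates of $b$ with $\omega$ fixed.

Choose
$$D=d-K,\qquad \rho=(N-K)\psi,\qquad \Lambda=\rho D.$$
On $\mathcal G_{2C}$ we have $\alpha\asymp a$, $a^2-\alpha^2=O(1)$ and, since $N\ge d$, $N-K\asymp N$. Hence $\rho\asymp a\nu_a$ and $\Lambda\asymp a\nu_ad$.

**Step 3: two Poisson processes with the same rate.** Append to $b$ a coordinate $x=h/(a\nu_ad)$, and suppose that the enlarged configuration is in $\mathcal G_{2C}$. Then $r^2$ increases by at most $2h^2/(a^2\nu_a^2d)$.

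For fixed $k$ and $\omega$, regard $\log j_k$ as a function of $\|b\|_1$ and $r^2$. Its two partial derivatives are $O(ad)$ and $O\{a^2(d+\nu_a)\}$. For the second, we use $\partial\log\psi/\partial r^2=O(a^2)$ and $N\,\partial\log p_0/\partial r^2=O(a^2\nu_a)$. It follows that
$$\frac{j_{k+1}(\omega,b,x)}{j_k(\omega,b)}=\Lambda(\omega,b)\,e^{O\{(h+h^2)/\nu_a\}},\qquad \frac{\Lambda(\omega,b,x)}{\Lambda(\omega,b)}=e^{O\{(1+h^2)/d\}}. \tag{17}$$

Recall that $u_A=\Lambda b$. Let $\varphi\ge0$ be continuous with compact support in $[0,\infty)^l$. By the symmetry of (15),
$$E\Big[1_{\mathcal G_{2C}}\!\!\sum_{\substack{i_1,\ldots,i_l\in A\\ \text{distinct}}}\!\!\varphi(u_{i_1},\ldots,u_{i_l})\Big]=E\int_{(0,\infty)^l}1_{\mathcal G_{2C}}(\omega,b,x)\,\varphi\{\Lambda(\omega,b,x)x\}\,\frac{j_{K+l}(\omega,b,x)}{j_K(\omega,b)}\,dx.$$
By (17), the inner integral is uniformly bounded. It converges to $\int\varphi$ uniformly on $\mathcal G_C$, where the indicator eventually equals one on the relevant range of $x$. All factorial moments therefore converge, and $\{u_i:i\in A\}$ converges to a unit Poisson process on $(0,\infty)$. In particular, $K\to\infty$ and $\|u_A\|\to\infty$ in probability.

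Given $(A,\xi_A,G_A)$, the inactive rows are independent normal vectors conditioned on their constraints. The points $u_i=\rho c_i\in[0,a\rho]$, $i\notin A$, are thus conditionally independent. Their total intensity at $u=\rho c$ is
$$\exp\Big\{\frac{2ac-c^2}{2(1+r^2)}\Big\}=e^{O(u/\nu_a)}.$$
They converge to a second unit Poisson process, independent of the first.

This intensity bound, and (17) in the moment identity with $l=1$, also give
$$\lim_{H\to\infty}\limsup_n E\Big[1_{\mathcal G_C}\sum_{i:u_i>H}e^{-c_0u_i^2}\Big]=0\qquad\text{for every }c_0>0. \tag{18}$$

**Step 4: the matrix $M$ and the marks.** By Step 2, $\|\zeta\|^2/\omega=O_p(1)$. With $\delta_i$ the $i$th coordinate vector, put
$$h_i=\delta_i-\hat b_i(\hat b+\zeta/\sqrt\omega)\in b^\perp.$$
Inverting (16) gives
$$(W^{-1})_{ij}=\hat b_i\hat b_j/\omega+h_i^TW'^{-1}h_j.$$
For fixed nonzero $h\in b^\perp$, $\|h\|^2/(h^TW'^{-1}h)\sim\chi^2_{D+3}$. Apply a union bound to the vectors $h_i\pm h_j$. Uniformly over $i,j\in A$, we obtain
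$$M_{ij}=\delta_{ij}+o_p(1)+O_p(1)(\hat b_i+\hat b_j).$$
Since $\hat b_i=u_i/\|u_A\|$, this proves (L3) on the active block. It also shows that $\max_{i\in A}M_{ii}=O_p(1)$.

Next condition on the active rows and all slacks. For $j\notin A$, the row $G_j$ has mean $(a-c_j)w/(1+r^2)$ and covariance $I-ww^T/(1+r^2)$, and these rows are independent and normal. Since $\Pi w=0$, their projections by $\Pi$ are standard normal in dimension $D$. The inactive block of $M$ is therefore $I+o_p(1)$, uniformly over entries.

Since $W^{-1}G_Aw=-b$, an entry of an off-diagonal block has conditional mean at most $a\|b\|=O(d^{-1/2})$ in absolute value. Its conditional variance is at most $\max_{i\in A}M_{ii}/D$. These entries are uniformly $o_p(1)$, which completes (L3).

Given $(\xi,G)$, the vector $\eta$ is centered normal with covariance $(M+M^T)/2$. The marks of the points with $u_i\le H$ thus converge to independent standard normal variables, which proves (L1). The Gaussian tail bound, $\max_iM_{ii}=O_p(1)$ and (18) prove (L2).

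**Step 5: the limit.** By Lemma 1, entries and deletions converge to independent Poisson processes. Each has intensity $\eta\phi(\eta)\,d\eta\,d\tau$ on $\eta,\tau>0$. In their union, the knot times are proportional to $\Gamma_k$, the types are fair coin flips, and the squared marks are $\chi^2_2$, all independently. Formula (12) now gives the law in (c).

#### 5.1.5 Signs of the relevant variables

In any of the three cases, let $\tau_1<\tau_2<\cdots$ be the positive knots of the reduced path. Fix $k$ and $L>1$. Consider the solutions at $\tau_1/L,\tau_1,\ldots,\tau_{k+1}$, together with the restricted solutions used above. Each satisfies
$$|\xi^Tb|+\sqrt n\,\|b\|/a=O_p(1),\qquad \lambda=\frac{\sigma a\rho\sqrt D}{\tau}=O_p\{\sigma\sqrt n\,(1+\nu_n)\log p\}. \tag{19}$$
In case (c), the first bound follows from (13), (14) and $t\|e\|=o_p(1)$. In cases (a) and (b), it follows from $\|b\|_1=O_p\{1/(\rho d)\}=o_p(d^{-1/2})$ and $\|\xi\|_\infty=O_p(\sqrt{\log p})$. For the second bound, $1/\tau_1=O_p(1)$, and $a\rho$ is respectively $\ell^2$, $a^2$ and $O_p(a^2\nu_a)$.

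Write the projection of $X_{S^c}$ onto $\mathrm{col}(X_S)$ as $U_0\xi^T+\Xi$. Given $X_S$, the matrix $\Xi$ is independent of $(\xi,G,e)$ and has independent centered normal columns with covariance at most $I$. By (7),
$$\hat\beta_S-\beta_S^*=\Omega X_S^T\epsilon-\lambda(1+\xi^Tb)\Omega v-(\lambda/a)\Omega X_S^T\Xi b.$$

Since $s\le(1-4\gamma)n$, we have $\|\Omega\|=O_p(1/n)$. By orthogonal invariance, the component of $\Omega v$ orthogonal to $v$ has a uniform direction. Hence $\|\Omega v\|_\infty=O_p(\sqrt{\log p}/n)$. The other two terms are conditionally normal, with coordinate variances at most $\sigma^2\|\Omega\|$ and $\lambda^2\|b\|^2\|\Omega\|/a^2$. By (19) and (C3),
$$\|\hat\beta_S-\beta_S^*\|_\infty=O_p\Big\{\sigma(1+\nu_n)\sqrt{(\log p)^3/n}\Big\}=o_p\Big(\min_{j\in S}|\beta_j^*|\Big).$$

The signs are thus correct at these points, and by linearity on all of $[\tau_1/L,\tau_{k+1}]$, with probability tending to one. For $0<\tau\le\tau_1$, (7) is affine in $\lambda$, so its signs are correct on an interval of values of $\lambda$. This interval is bounded, because the Lasso vanishes for large $\lambda$. By the converse statement after (8), its upper endpoint is $\lambda_{m_1}$.

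Therefore $\tau_j$ corresponds to knot $m_1+j$, $K$ is the number of variables active on $(0,\tau_1)$, and (9) applies. This completes the proof. $\square$

### 5.2 Proofs of Corollaries 1 and 2

For $\nu=0$, Corollary 1 is immediate. For $0<\nu<\infty$, the knot times in Theorem 1(b) have intensity
$$\nu e^{x^2/2}E|x+Z|=\nu\Psi'(x). \tag{20}$$
Suppose that exactly one point has $x\le1$, and that this point has $x<1/4$ and $\eta>\sqrt{4t/3}$. Then the first statistic exceeds $t$. This event has probability at least $\frac\nu4e^{-\nu\Psi(1)}\phi(\sqrt{4t/3})$, which gives the second line of (4).

For $\nu=\infty$, rescale time so that entries and deletions each have rate one. The first entry occurs at time $E_1$ and the next knot at $E_1+E_2/2$, where $E_1,E_2$ are independent $\mathrm{Exp}(1)$. Thus $T^\dagger$ converges to $YB$, where $Y\sim\chi^2_2$ is independent of $B=E_2/(2E_1+E_2)$. Since $P(B>b)=(1-b)/(1+b)$,
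$$P(YB>t)=\int_0^1\frac{2e^{-t/(2b)}}{(1+b)^2}\,db.$$
The substitution $x=(1+1/b)/2$ gives the last line of (4).

For Corollary 2, we first show that every $T_j$ is nonnegative. On any Lasso segment, $\langle y,R(\lambda)\rangle/\lambda$ is affine in $1/\lambda$, with slope equal to the least squares residual sum of squares of the active set. At an entry, the full and restricted paths agree at $\lambda_j$. On $(\lambda_{j+1},\lambda_j)$, the restricted active set is contained in the full one, so its slope is at least as large. Hence $T_j\ge0$.

It follows that $q_{m_1+k}\le\exp(-\sum_{j=k}^lT_{m_1+j})$ for each fixed $l$. The limiting summands are independent, with means $1/(j+1)$ and variances $O(j^{-2})$. Their sum diverges almost surely as $l\to\infty$. $\square$

### 5.3 Proof of Theorem 2

By passing to subsequences, we may assume that $\nu_n$ converges in $[0,\infty]$. Consider a segment with active noise set $\mathcal A$, and let $\Pi_{\mathcal A}$ project onto the null space of $G_{\mathcal A}$. On this segment $w(t)=w_*+t\Pi_{\mathcal A}e$, and the two terms are orthogonal. Put $V_0=1+\|w_*\|^2$ and $V_1=\|\Pi_{\mathcal A}e\|^2$. By (8), the function $\theta$ of this segment satisfies
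$$\theta^2=\frac{a^2}{V_0}-\frac{a^2}{V_0+t^2V_1}=\frac{a^2t^2V_1}{V_0(V_0+t^2V_1)}. \tag{21}$$

In case (c), $a^2t^2V_1=O_p(\nu_a^{-2})$. So $\theta\to0$, and the ratio of its endpoint values is $(\tau_{k+1}/\tau_k)\{1+o_p(1)\}$. Since $\Psi(x)\sim\sqrt{2/\pi}\,x$ at zero, $T^*_{m_1+k}$ converges to $\log(\Gamma_{k+1}/\Gamma_k)$.

In cases (a) and (b), $|\mathcal A|=O_p(1)$ and
$$\|e-\Pi_{\mathcal A}e\|^2=\eta_{\mathcal A}^TM_{\mathcal A\mathcal A}^{-1}\eta_{\mathcal A}=O_p(\log p).$$
Also $t\sqrt{\log p}=O_p(s^{-1/2})$ and $\|G^Tb\|=O_p\{1/(\rho\sqrt d)\}=o_p(1)$. Since $w_*=t(e-\Pi_{\mathcal A}e)-G^Tb$, we obtain
$$V_0=1+o_p(1),\qquad V_1=D\{1+o_p(1)\}.$$

In case (b), (21) gives $\theta=\tau\{1+o_p(1)\}$. By (20), the points $\nu\Psi(x_k)$ form a unit Poisson process. The limit is again $\log(\Gamma_{k+1}/\Gamma_k)$.

In case (a), $V_0+t^2V_1=\mu^{-2}\{1+o_p(1)\}$ and $\theta^2=(a^2-\ell^2)\{1+o_p(1)\}\to\infty$. The factor $2\Phi(\theta)-1$ therefore tends to one. Since $\rho=a\mu^2$, (21) gives
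$$T^*_{m_1+k}=\tfrac12(\tau_{k+1}^2-\tau_k^2)+o_p(1)=x_{k+1}-x_k+o_p(1),$$
which has the same limit. In all cases the convergence is joint in $k$.

Finally, $\theta$ increases with $t$. By Section 5.1.5, the segment just below $\lambda_{m_1}$ contains $[\tau_1/L,\tau_1]$ with probability tending to one, for every fixed $L>1$. In cases (b) and (c), the preceding expansions and the convexity of $\Psi$ give $T^*_{m_1}\ge\log L-o_p(1)$. In case (a), comparing $x_1$ with $x_1-L$ gives $T^*_{m_1}\ge L-o_p(1)$. Since $L$ is arbitrary, $T^*_{m_1}\to\infty$ in probability. $\square$
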